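\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\Prev}{\mathsf{Preview}}
\newcommand{\Real}{\mathsf{Real}}
\newcommand{\Learn}{\mathsf{Learn}}
\newcommand{\CF}{\mathsf{ChainedForecast}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\df}{def}

\title{Optimal Small-Loss Regret for Multiclass\\ Online Classification with a Preview}
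\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the preview model of Livni and Singla, an adversary fixes $T$ labeled examples, the learner is shown a random $p$-fraction of them, and it must then predict the rest in the adversary's order. The known bounds on expected regret are $O(d/p+\sqrt{dT})$ for binary classes of VC dimension $d$, and $\widetilde O(D/p+\sqrt{NT})$ for multiclass classes of DS dimension $D$ and Natarajan dimension $N$.

\smallskip
We determine the minimax regret up to a universal constant, for every pair of dimensions and every noise level. If the best hypothesis makes $L^\star$ mistakes, the optimal regret at confidence $1-\delta$ is
\[
\Theta\Big(\frac{D+\log(1/\delta)}{p}+\sqrt{(N+\log(1/\delta))\,L^\star}\Big),
\]
capped at $T$. The label space is arbitrary, and the learner knows neither $L^\star$ nor $\delta$. The upper bound holds even against the hypothesis that is best on the unrevealed examples. The proof builds covers whose sizes depend on neither $D$ nor $T$, and aggregates them by a chaining algorithm that needs only one-sided approximations.
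\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Statistical and online classification are controlled by different parameters. With i.i.d.\ data, a binary class is learnable exactly when its VC dimension is finite. For larger label spaces, the DS dimension governs the noiseless rate and the Natarajan dimension governs the additional cost of noise \cite{BCD22,CEH25,Pab26}. When an adversary orders the data, the Littlestone dimension takes over \cite{Lit88}, and it is infinite already for thresholds on an interval.

\paragraph{The Preview Model.}
Livni and Singla \cite{LS26} showed that a little advance information restores the statistical parameters. In their model an oblivious adversary fixes $(x_1,y_1),\ldots,(x_T,y_T)$. The learner sees the examples in a uniformly random set $\Prev$ of $pT$ indices, and predicts online on the complement $\Real$. For a class $\cH\subseteq\cY^\cX$ and $I\subseteq[T]$, let
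\[
L_I(h)=\sum_{t\in I}\one\{h(x_t)\ne y_t\},\qquad \OPT(I)=\min_{h\in\cH}L_I(h),\qquad L^\star=\OPT([T]),
\]
and let $h^\star$ attain $L^\star$. They bound the expectation of $L_\Real(\cA)-L_\Real(h^\star)$ by
\begin{equation}\label{eq:old}
O\big(d/p+\sqrt{dT}\big)\ \text{ (binary)},\qquad \widetilde O\big(D/p+\sqrt{NT}\big)\ \text{ (multiclass)},
\end{equation}
where $d$, $D$ and $N$ are the VC, DS and Natarajan dimensions. To our knowledge these are the best bounds available. The first is tight on pure noise, but it charges $\sqrt{dT}$ however well the class fits the data. The second also loses polylogarithmic factors in $D$, $T$ and $1/p$. We ask whether the regret needs to grow with $T$ at all once $L^\star$ is given.

\subsection{Our Results}

Our main result shows that it does not, for any label space. For binary classes $D=N=d$, so a single statement strengthens both parts of \eqref{eq:old}.

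\begin{theorem}[Sharp small-loss bound]\label{thm:upper}
Let $\cH\subseteq\cY^\cX$ have DS dimension $D<\infty$ and Natarajan dimension $N\ge1$, and let $0<p\le1/2$. There is an improper randomized learner $\cA$, depending only on $\cH$, $T$ and $p$, such that for every fixed labeled sequence and every $0<\delta\le1/2$, with probability at least $1-\delta$,
\[
L_\Real(\cA)-\OPT(\Real)\le C\left(\frac{D+\log(1/\delta)}p+\sqrt{(N+\log(1/\delta))\,\OPT(\Real)}\right).
\]
Here $C$ is a universal constant.
\end{theorem}

Since $\OPT(\Real)\le L_\Real(h^\star)\le L^\star$, integrating the tail gives
\begin{equation}\label{eq:expected}
\E\big[L_\Real(\cA)-L_\Real(h^\star)\big]\le C\min\Big\{T,\ \frac Dp+\sqrt{NL^\star}\Big\}.
\end{equation}
This bound is also attainable for $p>1/2$ (Remark~\ref{rem:largep}). In the binary case it replaces $\sqrt{dT}$ by $\sqrt{dL^\star}$ at no logarithmic cost. In the multiclass case, already the crude estimate $L^\star\le T$ removes every logarithm from \eqref{eq:old}. The benchmark $\OPT(\Real)$ was previously available only for binary classes, through uniform convergence \cite{LS26}. Uniform convergence can fail for classes of finite DS dimension.

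Our second result shows that each term is necessary, even against the weaker benchmark $h^\star$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There are universal constants $c,\delta_0>0$ for which the following holds. Let $1\le N\le D$ and $0\le L\le T$ be integers, let $0<p\le1/2$, and let $0<\delta\le\delta_0$. There is a class of DS dimension at most $D$ and Natarajan dimension at most $N$ such that every learner, on some sequence with $L^\star\le L$, satisfies
\[
L_\Real(\cA)-L_\Real(h^\star)\ge c\min\left\{T,\ \frac{D+\log(1/\delta)}p+\sqrt{(N+\log(1/\delta))\,L}\right\}
\]
with probability at least $\delta$. The same statement holds in expectation with the terms $\log(1/\delta)$ deleted. If $N=D$, the class can be taken to be binary.
\end{theorem}

The new part of this theorem is the term $D/p$ when $N\ll D$. A product of $D$ hard components has Natarajan dimension $D$, so it does not cover this range. We construct a class of Natarajan dimension one that still forces $D/p$.

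\subsection{Our Techniques}

Two simple approaches fall short. The guarantees of offline small-error learners \cite{MQZ26,LHJG26}, applied to the preview, contain the term $\sqrt{NL^\star/p}$. This is too large by a factor $p^{-1/2}$. Running a small-loss experts algorithm on the finite classes of \cite{LS26} gives \eqref{eq:expected} only up to factors polylogarithmic in $T$. We keep the plan of \cite{LS26}, which is to build predictors at many scales and chain them online, but we need different covers and a different aggregation rule.

\paragraph{Localized covers.}
Let $L$ be of order $L^\star+D/p$. At scale $b$ we seek a small family containing a predictor that errs on only $O(L/b^6)$ of the points that the comparator gets right. Its log-size must depend on $b$ but not on $T/L$. We boost a constant number of learners, in the spirit of \cite{Sch90,Fre95}. Each is trained on a light sample of all the data, together with a few examples on which earlier learners erred but the comparator did not. Only these few examples must be guessed, and they come from a small pool that is visible in the preview. The light sample requires no guessing, because we use a noise-tolerant one-inclusion rule. The resulting cover has log-size $O(Db\log b)$.

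\paragraph{From DS to Natarajan dimension.}
Following Cohen et al.\ \cite{CEH25}, we turn this cover into a menu of candidate labels, and then build a second cover inside the menu. The error of their menu is proportional to the log-size of the cover, which we cannot afford. We use multiplicative weights with a very large multiplier. This divides the error by the logarithm of the multiplier, at the price of a longer menu. Only the logarithm of the menu length matters afterwards, and the second cover has log-size $O(Nb^2\log^2b)$.

\paragraph{Chaining one-sided approximations.}
Our covers say nothing about points where the comparator is wrong. Predictors at adjacent scales may therefore disagree often, and the chaining algorithm of \cite{LS26} pays for every disagreement. Our algorithm pays only when exactly one of the two predictors is correct. If this happens often, one of them already beats the comparator and the chain can stop. Ashkezari and Ben-David \cite{AB26} use a related compensation argument in a minimax analysis of Littlestone classes. We obtain an explicit second-order rule by combining defensive forecasting \cite{Vov07} with the inequality behind the Prod algorithm \cite{CMS07}.

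\paragraph{A comparator that depends on the preview.}
The learner predicts on all real examples but learns from only a random quarter of the data. A product-measure inequality shows that, after rescaling, the optimum on an independent sparser set is rarely much worse than $\OPT(\Real)$. This takes the place of uniform convergence.

\subsection{Discussion}

The binary learner of \cite{LS26} never reads the preview labels. Ours does, and Remark~\ref{rem:labels} shows that \eqref{eq:expected} is impossible otherwise. Thus the labels do not change the worst-case binary rate, but they are needed to remove the dependence on $T$.

Our learner is not computationally efficient in general, and its constants are large. Optimality is in the minimax sense over classes with given dimensions. A particular class, such as one of small Littlestone dimension, may admit smaller regret.

\subsection{Further Related Work}

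In binary PAC learning, the optimal small-error rate was nearly attained by Hanneke, Larsen and Zhivotovskiy \cite{HLZ24}, and was settled by Mathiasen, Qian and Zhivotovskiy \cite{MQZ26}. Li et al.\ \cite{LHJG26} obtained its multiclass analogue up to logarithms. Dewasurendra \cite{Dew26} proved DS/Natarajan bounds for transductive learning, also up to logarithms. These settings involve no adversarial arrival order.

Without a preview, multiclass regret is governed by the Littlestone dimension. One-sided covers were used for that problem by Hanneke et al.\ \cite{HMRST23}, and the sharp rate is due to \cite{AB26}. Small-loss bounds under random arrival order appear in \cite{SY26}. Revealing a sample of an adversarial input is an idea from competitive analysis \cite{KNR20}.

\section{Model and Preliminaries}

We assume that $m=pT$ is a positive integer. The learner first receives $(t,x_t,y_t)$ for all $t\in\Prev$. For each $t\in\Real$ in increasing order, it is shown $(t,x_t)$, outputs $\hat y_t$, and is told $y_t$. Its realized number of mistakes is $L_\Real(\cA)$. The hypothesis $h^\star$ is fixed before the preview is drawn. Logarithms are natural. The universal constants $C,c$ may change between occurrences, whereas $C_0,C_1$ are fixed positive integers.

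A \emph{pseudo-cube} on a finite set $J$ is a finite nonempty $\cV\subseteq\cY^J$ such that, for all $v\in\cV$ and $t\in J$, some $v'\in\cV$ differs from $v$ exactly at $t$. The \emph{DS dimension} $d_{\rm DS}$ of a class is the largest size of a set on which its projection contains a pseudo-cube. The \emph{Natarajan dimension} is defined in the same way using products of two-element sets. In particular $N\le D$. The empty class has dimension zero.

A \emph{predictor} is a map $g:[T]\times\cX\to\cY$, and $g(t)$ abbreviates $g(t,x_t)$. Hypotheses are viewed as predictors. Borrowing a term from \cite{AB26}, the \emph{deficit} of $g$ relative to $h$ on $I$ is
\[
\df_I(g,h)=|\{t\in I: h(t)=y_t\ne g(t)\}|.
\]

\subsection{Concentration and Poisson Samples}

\begin{lemma}[Chernoff bounds]\label{lem:conc}
Let $S$ be a finite sum of adapted $[0,1]$-valued variables, and let $\bar S$ be the sum of their conditional means given the past. Alternatively, let $S$ be Poisson or hypergeometric with mean $\bar S$. For $0<\eta\le1$ and $s>0$, each of the inequalities
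\[
S\le(1+\eta)\bar S+s/\eta,\qquad \bar S\le(1+\eta)(S+s/\eta)
\]
fails with probability at most $e^{-s}$.
\end{lemma}
\begin{proof}
In each case $\E\exp(zS-(e^z-1)\bar S)\le1$ for all real $z$; see \cite{Hoe63} for the hypergeometric case. Apply Markov's inequality with $z=\pm\eta$, and use $e^\eta-1\le\eta(1+\eta)$ and $1-e^{-\eta}\ge\eta/(1+\eta)$.
\end{proof}
Unless stated otherwise we take $\eta=1$, which gives $S\le2\bar S+s$ and $\bar S\le2S+2s$.

For $w:[T]\to[0,\infty)$, write $w(I)=\sum_{t\in I}w(t)$. A \emph{Poisson sample of intensity $w$} contains $\mathrm{Poisson}(w(t))$ copies of each example $(t,x_t,y_t)$, independently over $t$, listed in uniformly random order. Given its length, it is an i.i.d.\ sample from the distribution proportional to $w$.

A \emph{sample of rate $\theta$ on $U$} is a Poisson sample of intensity $\theta\one_U$ in which every copy carries an independent uniform \emph{mark} in $[0,\theta]$. For any $w\le\theta\one_U$, keeping the copies of each $t$ whose marks are at most $w(t)$ gives a Poisson sample of intensity $w$.

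\subsection{One-Inclusion Graphs and Menus}

Pabbaraju \cite[Theorem 1]{Pab26} proved that one-inclusion density is at most the DS dimension. We use this in its equivalent form as a leave-one-out guarantee, which follows by the orientation and compactness arguments given there. The binary case is due to \cite{HLW94}.

\begin{lemma}[\cite{Pab26}]\label{lem:oig}
For every finite $J$ and every $\cW\subseteq\cY^J$, there are maps $\sigma_t:\cY^{J\setminus\{t\}}\to\cY$, $t\in J$, such that every $v\in\cW$ satisfies $|\{t\in J:\sigma_t(v_{J\setminus\{t\}})\ne v_t\}|\le d_{\rm DS}(\cW)$.
\end{lemma}
For each $(J,\cW)$ we fix one such collection of maps and call it the \emph{one-inclusion rule of $\cW$}.

A \emph{menu} $\mu$ assigns a set of labels to each pair $(t,x)$, and $\mu(t)$ abbreviates $\mu(t,x_t)$. The \emph{full menu} always returns $\cY$. For $J\subseteq[T]$, let
\[
\cH^\mu_J=\big\{(h(t))_{t\in J}: h\in\cH,\ h(t)\in\mu(t)\text{ for all }t\in J\big\},\qquad \dim\mu=\max_J d_{\rm DS}(\cH_J^\mu).
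\]
A set $B$ is \emph{$\mu$-realizable} if $y_B\in\cH^\mu_B$. Restricting a member of $\cH_J^\mu$ to $J'\subseteq J$ gives a member of $\cH^\mu_{J'}$.

\begin{lemma}\label{lem:menudim}
Every menu has $\dim\mu\le D$. If $|\mu(t)|\le M$ for all $t$, where $M\ge2$, then $\dim\mu\le16N\log M$.
\end{lemma}
\begin{proof}
The first claim is immediate. A pseudo-cube on $n$ coordinates has at least $2^n$ elements, as one sees by splitting on the last coordinate and using induction. By \cite{HL95}, a class on $n$ coordinates with Natarajan dimension at most $N$ and at most $M$ labels per coordinate has at most $\sum_{i\le N}\binom ni M^{2i}$ elements. So if $u=\dim\mu/N\ge1$, then $2^u\le euM^2$. Since $\log(eu)\le u/2+\log2$, this gives $u\le16\log M$.
\end{proof}

\section{Localized Covers}\label{sec:covers}

In this section we fix a set $U\subseteq[T]$ and a rate $0<\theta\le1$, and write $\Err(g)=\{t\in U:g(t)\ne y_t\}$. Our procedures receive independent samples of rate $\theta$ on $U$. They do not need to know $U$.

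\subsection{A Noise-Tolerant One-Inclusion Rule}

We first extend Lemma~\ref{lem:oig} to corrupted labels. For binary classes, such a bound goes back to Long \cite{Lon99}.

\begin{lemma}\label{lem:robust}
For every menu $\mu$ there is a deterministic rule that maps the labeled examples indexed by a set $I$ to a predictor $Q_I$, with the following properties. First, $Q_I(t)=y_t$ for $t\in I$. Second, if $d\ge\max\{1,\dim\mu\}$ and $B$ is $\mu$-realizable, then for every $J\subseteq[T]$,
\[
|\{t\in J:Q_{J\setminus\{t\}}(t)\ne y_t\}|\le102\,(d+|J\setminus B|).
\]
\end{lemma}
\begin{proof}
For $v\in\cY^J$ let $r(v)=\min\{|J\setminus G|:G\subseteq J,\ v_G\in\cH^\mu_G\}$. Deleting a coordinate of $v$ lowers $r(v)$ by zero or one. Let $\cW_{J,r}=\{v\in\cY^J:r(v)\le r\}$. We claim that
\begin{equation}\label{eq:ball}
d_{\rm DS}(\cW_{J,r})\le6r+48d.
\end{equation}
Suppose the projection of $\cW_{J,r}$ onto a set $J'$ of size $n$ contains a pseudo-cube $\cV$. Then $\cV\subseteq\cW_{J',r}$. Draw $v$ uniformly from $\cV$. Independently, form $A\subseteq J'$ by including each coordinate with probability $1/8$. Reveal $v_A$, and predict the other coordinates one at a time with feedback. Given all other coordinates, $v_t$ is uniform on at least two values. Every strategy therefore makes at least $7n/16$ mistakes in expectation.

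Now consider the following strategy. For each $A'\subseteq A$, create an expert that predicts coordinate $t\notin A$ by applying the one-inclusion rule of $\cH^\mu_{A'\cup\{t\}}$ to $v_{A'}$. Run randomized weighted majority \cite{LW94} with multiplier $1/2$ on these $2^{|A|}$ experts. If the best expert makes $\ell$ mistakes, this algorithm makes at most $2\log2\cdot(\ell+|A|)$ in expectation.

Fix $v$, and fix $G\subseteq J'$ with $|J'\setminus G|\le r$ and $v_G\in\cH^\mu_G$. For $t\in G$, let $\xi_t$ indicate that the rule of $\cH^\mu_{(A\cap G)\cup\{t\}}$ mispredicts $v_t$. This variable is independent of the event $t\in A$. By Lemma~\ref{lem:oig}, $\sum_{t\in A\cap G}\xi_t\le d$. Hence $\sum_{t\in G}\E\xi_t\le8d$, and the expert $A'=A\cap G$ makes at most $r+8d$ expected mistakes. It follows that $7n/16\le\frac32(r+8d+n/8)$, which proves \eqref{eq:ball}.

For $t\notin I$, define $Q_I(t)$ by applying the one-inclusion rule of $\cW_{I\cup\{t\},\,r(y_I)+1}$ to $y_I$. This uses only the labeled examples in $I$ and the pair $(t,x_t)$. Let $r=r(y_J)\le|J\setminus B|$. Each leave-one-out prediction on $J$ uses the rule of either $\cW_{J,r}$ or $\cW_{J,r+1}$, and both classes contain $y_J$. By Lemma~\ref{lem:oig} and \eqref{eq:ball}, at most $12r+6+96d$ of these predictions are wrong.
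\end{proof}

Given a list of examples $Z=(t_1,\ldots,t_n)$, let $\Learn_\mu(Z)$ be the plurality vote of the predictors $f_j=Q_{\{t_1,\ldots,t_{j-1}\}}$ for $n/2<j\le n$. Ties and the case $n=0$ are handled by a fixed convention. We analyze this vote by the reverse and forward martingale argument of Aden-Ali et al.\ \cite{ACSZ23}.

\begin{lemma}\label{lem:learn}
Let $s\ge1$ and $d\ge\max\{s,\dim\mu\}$, and let $B\subseteq U$ be $\mu$-realizable. Let $Z$ be a Poisson sample whose intensity $w$ is supported on $U$. With probability at least $1-4e^{-s}$,
\[
w\big(\Err(\Learn_\mu(Z))\big)\le C_0\big(d+w(U\setminus B)\big).
\]
\end{lemma}
\begin{proof}
We may assume $w(U)>4s$. Let $r$ be the number of draws outside $B$. By Lemma~\ref{lem:conc}, except with probability $2e^{-s}$ we have $n\ge w(U)/4$ and $r\le2w(U\setminus B)+s$.

Condition on $n$, and put $\xi_j=\one\{f_j(t_j)\ne y_{t_j}\}$. All sums below run over $n/2<j\le n$. Reveal the multiset of draws, and then reveal $t_n,t_{n-1},\ldots$ in turn. At each step $t_j$ is uniform among the $j$ remaining draws. An index that occurs more than once among them is predicted correctly. By Lemma~\ref{lem:robust}, the conditional mean of $\xi_j$ is therefore at most $102(d+r)/j$. Since $\sum_j1/j\le1$, except with probability $e^{-s}$ we have
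\[
\sum_j\xi_j\le204(d+r)+s.
\]
If the draws are instead revealed in forward order, the conditional mean of $\xi_j$ is $w(\Err(f_j))/w(U)$. So, except with probability $e^{-s}$,
\[
\sum_j w(\Err(f_j))\le2w(U)\Big(\sum_j\xi_j+s\Big).
\]
Wherever the vote errs, at least half of the voters err, hence at least $n/4$ of them. The weighted error of the vote is thus at most $\frac4n\sum_jw(\Err(f_j))\le32(\sum_j\xi_j+s)$, which proves the lemma.
\end{proof}

\subsection{From DS Covers to Natarajan Covers}

In the next two lemmas, $d\ge s\ge1$ and $b\ge2$ are integers, and $L>0$ satisfies
\begin{equation}\label{eq:rate}
db^6/L\le\theta.
\end{equation}
The procedures are given $d$, $b$ and $L$.

\paragraph{Stage 1: build a cover by boosting.}

\begin{lemma}[Localized cover]\label{lem:cover}
Let $\mu$ be a menu with $\dim\mu\le d$. From $13$ independent samples one can construct a nonempty family $\cF$ of predictors with $\log|\cF|\le C_1db\log b$ and the following property. For every fixed $\mu$-realizable $B\subseteq U$ with $|U\setminus B|\le L$, with probability at least $1-78e^{-s}$ some $f\in\cF$ satisfies $|B\cap\Err(f)|\le C_1L/b^6$.
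\end{lemma}
\begin{proof}
Let the samples be $Z_1,\ldots,Z_{13}$, and put $a=26C_0$ and $n_0=13adb$. We generate sequences $f_1,\ldots,f_{13}$ by branching. Suppose $f_1,\ldots,f_{j-1}$ have been chosen. A copy in $Z_j$ is \emph{basic} if its mark is at most $d/L$. It is a \emph{candidate} if its mark lies in $(d/L,\,db^6/L]$ and at least one of $f_1,\ldots,f_{j-1}$ misclassifies it. Choose any set of at most $n_0$ copies among the first $n_0b^5$ candidates. Let $f_j$ be the output of $\Learn_\mu$ on the basic and chosen copies, in their order in $Z_j$.

Let $\cF$ consist of the plurality votes of all resulting sequences. Each step has at most $(eb^5)^{n_0}$ choices, which gives the bound on $|\cF|$.

To find a good member of $\cF$, we define an ideal sequence using knowledge of $B$. Let $e_j(t)$ be the number of predictors among $f_1,\ldots,f_{j-1}$ that err at $t$. Set $w_j=0$ outside $U$, and
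\[
w_j(t)=\begin{cases}(d/L)\,b^{\min\{e_j(t),6\}},&t\in B,\\ d/L,&t\in U\setminus B.\end{cases}
\]
Let $f_j$ be the output of $\Learn_\mu$ on the copies in $Z_j$ with marks at most $w_j(t)$. Given the earlier samples, these copies form a Poisson sample of intensity $w_j$, by \eqref{eq:rate}. Since $w_j(U\setminus B)\le d$, Lemma~\ref{lem:learn} gives
\begin{equation}\label{eq:voter}
w_j(\Err(f_j))\le2C_0d
\end{equation}
except with conditional probability $4e^{-s}$.

Suppose that \eqref{eq:voter} holds for the voters constructed so far. Since $w_j\ge d/L$ on $U$, the union of their error sets has size at most $aL$. Also, for $1\le i\le7$, the voter that makes the $i$th error at a point of $B$ gives this point weight $db^{i-1}/L$. Summing \eqref{eq:voter} over the voters, we get
\begin{equation}\label{eq:levels}
|\{t\in B:\text{at least $i$ of these voters err at }t\}|\le aL/b^{i-1},\qquad1\le i\le7.
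\end{equation}

In the next step, the number of candidates is therefore Poisson with mean at most $adb^6$. Every nonbasic copy used by the ideal sequence is a candidate. The number of such copies is Poisson with mean at most
\[
\sum_{i=1}^6\frac{db^i}{L}\cdot\frac{aL}{b^{i-1}}=6adb.
\]
Except with probability $2e^{-s}$, these two counts are at most $n_0b^5$ and $n_0$, respectively. In that case the ideal step is one of the branches.

By induction, with probability at least $1-78e^{-s}$ the whole ideal sequence is generated and satisfies \eqref{eq:voter}. Its plurality vote errs only where at least seven voters err, so \eqref{eq:levels} with $i=7$ completes the proof.
\end{proof}

\paragraph{Stage 2: turn the cover into a menu.}
We may assume $C_1\ge3$. Put $\Gamma=b^{C_1b}$. Then $\Gamma\ge b^6$, and the family in Lemma~\ref{lem:cover} has size at most $\Gamma^d$.

\begin{lemma}[Menu]\label{lem:menu}
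Given a predictor $g_0$, a nonempty family $\cF$ with $|\cF|\le\Gamma^d$, and one sample, one can construct a menu $\mu$ with at most $\Gamma^3$ labels per point and the following property. If $|\Err(g_0)|\le L$, then for every fixed $f\in\cF$, with probability at least $1-3e^{-s}$,
\[
|\{t\in U:f(t)=y_t\notin\mu(t)\}|\le80L/b^6.
\]
\end{lemma}
\begin{proof}
Let $E=\Err(g_0)$ and $\rho=db^6/L$. Keep the copies that $g_0$ misclassifies and whose marks are at most $\rho$. They form a Poisson sample $t_1,\ldots,t_n$ of intensity $\rho\one_E$.

Give every member of $\cF$ weight one. At step $j$, let $\mu_j(t)$ be the set of labels predicted at $t$ by at least a $\Gamma^{-2}$ fraction of the current weight. If $y_{t_j}\notin\mu_j(t_j)$, multiply by $\Gamma$ the weight of every member that is correct at $t_j$. Otherwise change nothing. Finally, let $\mu(t)$ consist of $g_0(t)$ and the labels that lie in more than $n/2$ of the sets $\mu_j(t)$. Then $|\mu(t)|\le2\Gamma^2+1\le\Gamma^3$.

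The menu contains $y_t$ for all $t\in U\setminus E$, so we may assume $\rho|E|>4d$. Except with probability $2e^{-s}$, we then have $\rho|E|/4\le n\le3db^6$. Each step multiplies the total weight by at most $1+1/\Gamma$. If the weight of $f$ is increased $\xi$ times, then $\Gamma^\xi\le\Gamma^de^{n/\Gamma}$, and so $\xi\le4d$.

Let $E_j=\{t\in E:f(t)=y_t\notin\mu_j(t)\}$. Given $n$ and the earlier draws, step $j$ increases the weight of $f$ with probability $|E_j|/|E|$. Thus $\sum_j|E_j|/|E|\le2\xi+2s\le10d$, with further failure probability at most $e^{-s}$. Every point counted in the lemma lies in at least $n/2$ of the sets $E_j$. There are therefore at most $20d|E|/n\le80d/\rho$ such points.
\end{proof}

\paragraph{Stage 3: cover again inside the menu.}

\begin{lemma}[Natarajan-size cover]\label{lem:nat}
Let $s\ge1$ and $b\ge2$ be integers with $(D+s)b^6\le\theta L$. Given a predictor $g_0$ and $15$ independent samples, one can construct a nonempty family $\cG$ with
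\[
\log|\cG|\le C(N+s)b^2\log^2b
\]
and the following property. If $|\Err(g_0)|\le L$, then for every fixed $h\in\cH$ with $L_U(h)\le L$, with probability at least $1-159e^{-s}$ some $g\in\cG$ has $\df_U(g,h)\le CL/b^6$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cover} with the full menu and $d=D+s$ to the first $13$ samples, and then apply Lemma~\ref{lem:menu} to the next one. This gives a menu $\mu$. We will also need $13$ fresh samples for a second cover. To obtain them, split the marks of the last sample into $13$ equal intervals. This yields $13$ independent samples of rate $\theta/13$.

Let $B=\{t\in U:h(t)=y_t\}$ and $B'=\{t\in B:y_t\in\mu(t)\}$. Fix the predictor $f$ supplied by the first cover before drawing the sample for the menu. At each point of $B\setminus B'$, either $f$ errs or $f(t)=y_t\notin\mu(t)$. So with probability at least $1-81e^{-s}$,
\[
|B\setminus B'|\le(C_1+80)L/b^6.
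\]
The set $B'$ is $\mu$-realizable, and on this event $|U\setminus B'|\le L':=(C_1+81)L$. By Lemma~\ref{lem:menudim},
\[
\dim\mu\le d':=s+\min\{D,\lceil48C_1Nb\log b\rceil\}.
\]
Since $d'\le D+s$ and $L'\ge13L$, we have $d'b^6/L'\le\theta/13$. We may therefore apply Lemma~\ref{lem:cover} to the fresh samples with $\mu$, $d'$, $b$ and $L'$. Call the resulting family $\cG$. Its log-size is at most $C_1d'b\log b$, as required. Except with conditional probability $78e^{-s}$, some $g\in\cG$ errs on at most $C_1L'/b^6$ points of $B'$. Adding $|B\setminus B'|$ bounds its deficit.
\end{proof}

\section{Online Classification}

We describe the aggregation algorithm in Section~\ref{sec:alg}. We then prove the upper bound in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\subsection{The \texorpdfstring{$\CF$}{ChainedForecast} Algorithm}\label{sec:alg}

Algorithm~\ref{alg} receives a base predictor $g_0$ and a finite indexed collection of \emph{links}. Link $i$ goes from a predictor $g_i^-$ to a predictor $g_i^+$. It has a learning rate $\eta_i\in(0,1/2]$ and an initial weight $\pi_i\in(0,1]$. In each round the algorithm forms a forecast $P_t$ of the label and best-responds to it. A link gains weight when $g_i^+$ outperforms $g_i^-$ by more than was forecast.

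\begin{algorithm}[ht]
\caption{$\CF$}\label{alg}
\begin{algorithmic}[1]
\State Set $W_i\gets\pi_i$ for every link $i$.
\For{each arriving index $t$}
\State Let $Y_t$ be the set of labels predicted at $t$ by $g_0$ and by the endpoints of the links.
\State For distributions $P$ on $Y_t\cup\{\bot\}$ and $q$ on $Y_t$, define
\begin{gather*}
\Delta_{i,t}(P)=P(g_i^+(t))-P(g_i^-(t)),\\
\Psi_t(P,q)=\sum_i\frac{W_i}{\eta_i}\log\big(1+\eta_i\Delta_{i,t}(P)\big)+P(g_0(t))-\langle q,P\rangle.
\end{gather*}
\State Let $(P_t,q_t)$ be a saddle point of $\Psi_t$, with $P$ maximizing and $q$ minimizing.
\State Predict $\hat y_t\sim q_t$ and receive $y_t$.
\State Let $e_t$ be the point mass at $y_t$, or at $\bot$ if $y_t\notin Y_t$.
\State Update $W_i\gets W_i\cdot\dfrac{1+\eta_i\Delta_{i,t}(e_t)}{1+\eta_i\Delta_{i,t}(P_t)}$ for every link $i$.
\EndFor
\end{algorithmic}
\end{algorithm}

The weights stay positive, so $\Psi_t$ is continuous, concave in $P$ and affine in $q$. A saddle point therefore exists, and we select it by a fixed rule. When the algorithm is run on an ordered set of indices $R$, we write $\widehat L_R=\sum_{t\in R}(1-q_t(y_t))$.

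\begin{lemma}[One-sided chaining]\label{lem:chain}
Let $K\ge0$, and let $1,\ldots,K$ be distinct links such that link $k$ goes from $g_{k-1}$ to $g_k$. For every ordered set $R$ and every predictor $h$, with $a_k=\df_R(g_k,h)$,
\[
\widehat L_R-L_R(h)\le a_K+\sum_i\frac{\pi_i}{\eta_i}+\sum_{k=1}^K\Big(\frac{\log(1/\pi_k)}{\eta_k}+2\eta_k(a_{k-1}+a_k)\Big).
\]
The sum over $i$ runs over all links.
\end{lemma}
\begin{proof}
The derivative of $\Psi_t(\cdot,q_t)$ at $P_t$ in the direction $e_t-P_t$ is nonpositive. Writing $W_i'$ for the updated weights, this says that
\[
\sum_i\frac{W_i'-W_i}{\eta_i}+\one\{g_0(t)=y_t\}-q_t(y_t)+\langle q_t,P_t\rangle-P_t(g_0(t))\le0.
\]
Fix $0\le\kappa\le K$. Since $q_t$ maximizes $\langle q,P_t\rangle$,
\[
\langle q_t,P_t\rangle-P_t(g_0(t))\ge P_t(g_\kappa(t))-P_t(g_0(t))=\sum_{k=1}^\kappa\Delta_{k,t}(P_t).
\]
From now on, let $W_i$ denote the final weights. Summing over the rounds gives
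\begin{equation}\label{eq:pot}
\widehat L_R-L_R(g_0)+\sum_{k=1}^\kappa\sum_{t\in R}\Delta_{k,t}(P_t)\le\sum_i\frac{\pi_i-W_i}{\eta_i}.
\end{equation}
Let $\nu_k=\sum_t\Delta_{k,t}(e_t)^2$. This is the number of rounds on which exactly one of $g_{k-1}$ and $g_k$ is correct. For $|z|\le1/2$ we have $z-z^2\le\log(1+z)\le z$, and hence
\[
\frac1{\eta_k}\log\frac{W_k}{\pi_k}\ge L_R(g_{k-1})-L_R(g_k)-\eta_k\nu_k-\sum_{t\in R}\Delta_{k,t}(P_t).
\]
Substitute this into \eqref{eq:pot}, and use $\log W_k\le W_k$ and $W_i>0$. We obtain
\begin{equation}\label{eq:second}
\widehat L_R-L_R(g_\kappa)\le\sum_i\frac{\pi_i}{\eta_i}+\sum_{k=1}^\kappa\Big(\frac{\log(1/\pi_k)}{\eta_k}+\eta_k\nu_k\Big).
\end{equation}

Now choose $\kappa$ to be the first index with $L_R(g_\kappa)<L_R(h)$, or $\kappa=K$ if there is none. In both cases $L_R(g_\kappa)\le L_R(h)+a_K-\gamma$, where $\gamma=\max\{0,L_R(h)-L_R(g_\kappa)\}$.

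Exactly one of $g_k$ and $h$ is correct on $2a_k+L_R(h)-L_R(g_k)$ rounds. This count is at most $2a_k$ for $k<\kappa$, and at most $2a_\kappa+\gamma$ for $k=\kappa$. By the triangle inequality,
\[
\sum_{k=1}^\kappa\eta_k\nu_k\le\gamma+\sum_{k=1}^\kappa2\eta_k(a_{k-1}+a_k).
\]
The two occurrences of $\gamma$ cancel in \eqref{eq:second}. Adding the nonnegative terms for $k>\kappa$ completes the proof.
\end{proof}

\paragraph{Choosing the links.}
Suppose we have $17$ independent samples of rate $\theta$ on $U$. Let $g_0$ be the output of $\Learn$ with the full menu on the first sample. Let $X$ be the number of copies in the second sample that $g_0$ misclassifies. For each integer $1\le\lambda\le T$, put
\[
\Lambda_\lambda=\frac{16(X+D+\lambda)}\theta,\qquad K_\lambda=\max\{K\in\mathbb Z_{\ge0}:(D+\lambda)64^K\le\theta\Lambda_\lambda\}.
\]
Set $\cG_{\lambda,0}=\{g_0\}$. For $1\le k\le K_\lambda$, construct $\cG_{\lambda,k}$ by Lemma~\ref{lem:nat} with
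\[
b=2^k,\qquad L=\Lambda_\lambda,\qquad s=\lambda+\min\{k,K_\lambda-k\}.
\]
All these constructions share the remaining $15$ samples. The parameters are admissible because
\[
(D+s)b^6\le(D+\lambda)(1+K_\lambda-k)64^k\le(D+\lambda)64^{K_\lambda}\le\theta\Lambda_\lambda.
\]
For every such $\lambda$ and $k$, create a link from each member of $\cG_{\lambda,k-1}$ to each member of $\cG_{\lambda,k}$, with
\[
\eta=\frac{8^k}2\sqrt{\frac{N+\lambda}{\Lambda_\lambda}},\qquad \pi=\frac{2^{-\lambda}}{|\cG_{\lambda,k-1}|\,|\cG_{\lambda,k}|}.
\]
Since $N\le D$ and $\theta\le1$, we have $\eta\le1/2$.

\begin{lemma}\label{lem:inner}
Fix $U\subseteq[T]$, $h\in\cH$, and an integer $1\le\lambda\le T$. With probability at least $1-Ce^{-\lambda}$ over the samples, the following holds simultaneously for all ordered sets $R\subseteq U$ with $L_U(h)\le4L_R(h)+4\lambda$. When run on $R$ with the links above, $\CF$ satisfies
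\[
\widehat L_R\le L_R(h)+C\Big(\frac{D+\lambda}\theta+\sqrt{(N+\lambda)L_U(h)}\Big).
\]
\end{lemma}
\begin{proof}
Given $g_0$, the variable $X$ is Poisson with mean $\theta|\Err(g_0)|$. Apply Lemma~\ref{lem:learn} with $d=D+\lambda$, and apply both parts of Lemma~\ref{lem:conc} to $X$. With probability at least $1-6e^{-\lambda}$,
\begin{equation}\label{eq:scale}
4|\Err(g_0)|+4\lambda\le\Lambda_\lambda\le C\Big(L_U(h)+\frac{D+\lambda}\theta\Big).
\end{equation}
Condition on the first two samples and assume \eqref{eq:scale}. Since $N+\lambda\le(D+\lambda)/\theta$, it suffices to bound the regret by $C((D+\lambda)/\theta+\sqrt{(N+\lambda)\Lambda_\lambda})$. As $\Lambda_j\le j\Lambda_1$ for all $j$,
\[
\sum_i\frac{\pi_i}{\eta_i}\le\sum_{j=1}^T2^{-j}\sqrt{\Lambda_j/j}\,\sum_{k\ge1}2\cdot8^{-k}\le\sqrt{\Lambda_1}\le\sqrt{\Lambda_\lambda}.
\]

If $L_U(h)>\Lambda_\lambda$, then \eqref{eq:scale} and the condition on $R$ give $L_R(g_0)\le L_R(h)$. In this case apply Lemma~\ref{lem:chain} with $K=0$ and with $g_0$ as the comparator.

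Otherwise Lemma~\ref{lem:nat} applies at every level $1\le k\le K:=K_\lambda$. The failure probabilities sum to at most $318\sum_{j\ge0}e^{-\lambda-j}\le Ce^{-\lambda}$. Outside these failure events there are $g_k\in\cG_{\lambda,k}$ such that, for every $R\subseteq U$,
\[
a_k=\df_R(g_k,h)\le\df_U(g_k,h)\le C\Lambda_\lambda64^{-k},\qquad0\le k\le K.
\]
The case $k=0$ follows from \eqref{eq:scale}. By the maximality of $K$, we have $a_K\le C(D+\lambda)/\theta$. The link from $g_{k-1}$ to $g_k$ has $\log(1/\pi_k)\le C(N+\lambda)k^34^k$, because $s\le\lambda+k$. Consequently,
\[
\frac{\log(1/\pi_k)}{\eta_k}+2\eta_k(a_{k-1}+a_k)\le C\sqrt{(N+\lambda)\Lambda_\lambda}\,\big(k^32^{-k}+8^{-k}\big).
\]
The factor in parentheses is summable over $k$, and Lemma~\ref{lem:chain} gives the claim.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:upper}}\label{sec:upper}

Lemma~\ref{lem:inner} needs a comparator that is independent of the samples. We obtain one from the following inequality, which is in the style of Talagrand's inequalities for two-point spaces \cite{Tal95}. An \emph{$\alpha$-random set} contains each element of the ground set independently with probability $\alpha$.

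\begin{lemma}\label{lem:product}
Let $f:2^{[T]}\to\mathbb R$ satisfy $0\le f(I\cup\{t\})-f(I)\le1$ for all $I$ and $t$. Let $\eta>0$. If $A$ is $\alpha$-random and $V$ is $\beta$-random with $\beta=\alpha e^{-\eta}$, then $\E e^{\eta f(V)}\cdot\E e^{-\eta f(A)}\le1$.
\end{lemma}
\begin{proof}
We use induction on $T$; the case $T=0$ is trivial. For $I\subseteq[T-1]$ put $f_0(I)=f(I)$ and $f_1(I)=f(I\cup\{T\})$. Let $u_i=\E e^{\eta f_i(V\setminus\{T\})}$, so that $z=u_1/u_0\in[1,e^\eta]$. By induction, $\E e^{-\eta f_i(A\setminus\{T\})}\le1/u_i$. The product in the lemma is therefore at most
\[
\big(1+\beta(z-1)\big)\big(1-\alpha(z-1)/z\big)\le\exp\big((z-1)(\beta-\alpha/z)\big)\le1.\qedhere
\]
\end{proof}

\paragraph{The learner.}
As observed in \cite{LS26}, the preview can supply $m$ i.i.d.\ uniform examples. Draw $m$ independent uniform elements of $[T]$, and replace their distinct values by distinct preview indices taken in uniformly random order. Since the preview is uniform, the resulting list is again i.i.d.\ uniform on $[T]$.

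Draw $n\sim\mathrm{Poisson}(m/4)$, and assign each of the first $\min\{n,m\}$ examples independently to one of $17$ lists, chosen uniformly. If the i.i.d.\ list were extended so that no truncation occurred, these lists, with fresh marks, would be independent samples of rate $\theta=p/68$ on $[T]$. By Lemma~\ref{lem:conc}, truncation occurs with probability at most $e^{-m/2}$.

The learner also draws an independent $\frac14$-random set $U\subseteq[T]$. It deletes from the lists all copies outside $U$, and builds $g_0$ and the links from what remains. It then runs $\CF$, predicting on every $t\in\Real$ but updating the weights only if $t\in U$. On the rounds in $R=\Real\cap U$, this is exactly the run considered in Lemma~\ref{lem:inner}.

\paragraph{Choosing a comparator.}
Fix an integer $\lambda\ge1$. We prove the bound with $\lambda$ in place of $\log(1/\delta)$ and with failure probability $Ce^{-\lambda}$. Taking $\lambda=\lceil\log(C/\delta)\rceil$ then gives the theorem. If $\lambda>m/2$, then $\lambda/p>T/2$ and there is nothing to prove. So assume $\lambda\le m/2$, in which case truncation has probability at most $e^{-\lambda}$.

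Let $\ell$ be the least integer with $\PP\{\OPT(\Real)\le\ell\}\ge e^{-\lambda}$. Then $\ell\le\OPT(\Real)$ except with probability $e^{-\lambda}$. Set
\[
\eta=\min\{1/2,\sqrt{\lambda/\ell}\},\qquad\beta=(1-p)e^{-\eta}\ge\tfrac14,\qquad\mathcal E=\frac{D+\lambda}p+\sqrt{(N+\lambda)\ell},
\]
with $\eta=1/2$ if $\ell=0$. These quantities are deterministic, and $\eta\ell+\lambda/\eta\le C\mathcal E$.

For the analysis, generate $U$ by first drawing a $\beta$-random set $V$ and then retaining each of its elements with probability $1/(4\beta)$. Let $h$ minimize $L_V$, with fixed tie-breaking.

Let $A$ be $(1-p)$-random. Its size is binomial with integer mean $T-m$, so $|A|\le T-m$ with probability at least $1/2$. Given any such size, $A$ has the law of a uniformly random subset of $\Real$ of that size. As $\OPT$ is monotone, $\PP\{\OPT(A)\le\ell\}\ge e^{-\lambda}/2$. Lemma~\ref{lem:product} with $f=\OPT$ now gives $\E e^{\eta L_V(h)}\le2e^{\lambda+\eta\ell}$. By Markov's inequality, except with probability $2e^{-\lambda}$,
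\begin{equation}\label{eq:V}
L_U(h)\le L_V(h)\le\ell+2\lambda/\eta\le C(\ell+\lambda).
\end{equation}

Given $V$, the variable $L_U(h)$ is binomial with mean $L_V(h)/(4\beta)$. Given $V$ and $U$, the variable $L_R(h)$ is hypergeometric with mean $(1-p)L_U(h)$. Apply the upper tail in Lemma~\ref{lem:conc} with parameter $\eta$ to both, and the lower tail with parameter $1$ to the latter. Except with further probability $3e^{-\lambda}$,
\begin{equation}\label{eq:R}
4L_R(h)\le(1+\eta)^2e^\eta L_V(h)+C\lambda/\eta\le\ell+C\mathcal E,\qquad L_U(h)\le4L_R(h)+4\lambda.
\end{equation}

\paragraph{Bounding the mistakes.}
Given $V$ and $U$, the hypothesis $h$ is fixed, and the untruncated lists are independent samples of rate $\theta$ on $U$. Lemma~\ref{lem:inner} holds for all admissible $R$ at once, so the dependence between $\Real$ and the samples does not matter. Together with \eqref{eq:V} and \eqref{eq:R}, it shows that except with probability $Ce^{-\lambda}$,
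\begin{equation}\label{eq:hat}
4\widehat L_R\le\ell+C\mathcal E.
\end{equation}

It remains to pass from $R$ to $\Real$. For this step, condition only on the preview and on the randomness used to build the links. The bits $\one\{t\in U\}$ for $t\in\Real$ remain independent, and $c_t=1-q_t(y_t)$ is determined by the bits of earlier rounds. Hence $c_t\one\{t\in U\}$ has conditional mean $c_t/4$, and $\one\{\hat y_t\ne y_t\}$ has conditional mean $c_t$. By Lemma~\ref{lem:conc}, except with probability $2e^{-\lambda}$,
\[
\sum_{t\in\Real}c_t\le4(1+\eta)\big(\widehat L_R+\lambda/\eta\big),\qquad L_\Real(\cA)\le(1+\eta)\sum_{t\in\Real}c_t+\lambda/\eta.
\]
A union bound with \eqref{eq:hat} gives $L_\Real(\cA)\le\ell+C\mathcal E$. The right side is increasing in $\ell$, and $\ell\le\OPT(\Real)$ except with probability $e^{-\lambda}$. This proves Theorem~\ref{thm:upper}.\qed

\begin{remark}[Large previews]\label{rem:largep}
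If $1/2<p<1$, use a random subset of $\lfloor T/2\rfloor$ previewed examples as the preview, and simulate the learner on all other indices in their original order. Given this smaller preview, $\Real$ is a uniformly random subset of the simulated rounds, independent of the simulation. The expected regret against $h^\star$ on $\Real$ is then a fraction of that of the simulation, and \eqref{eq:expected} follows.
\end{remark}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:lower}}\label{sec:lower}

Write $\lambda=\log(1/\delta)$. It suffices to force each of $D/p$, $\lambda/p$, $\sqrt{NL}$ and $\sqrt{\lambda L}$, capped at $T$, and then use the construction for the largest of them. We use random sequences; averaging then yields a fixed sequence. Unused rounds are filled with a dummy example that every hypothesis labels correctly.

\paragraph{The term $D/p$.}
Let $k=\min\{D,T\}$ and $n=\lfloor T/k\rfloor$. Brukhim et al.\ \cite{BCD22} constructed a class of Natarajan dimension one and infinite DS dimension. Taking a projection, we obtain a pseudo-cube $\cV$ on the coordinates $[k]\times[n]$ with Natarajan dimension one. For $v\in\cV$, define a hypothesis whose labels are prefixes:
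\[
h_v(i,j)=(v_{i,1},\ldots,v_{i,j}).
\]
The label at $(i,j')$ determines the label at $(i,j)$ whenever $j<j'$. A DS-shattered set thus contains at most one point from each row, and the DS dimension is at most $k$. Suppose two points were Natarajan-shattered. They lie in different rows. At each of them, pick a coordinate where the two witnessing prefixes differ. These two coordinates would be Natarajan-shattered by $\cV$, a contradiction. So the class has Natarajan dimension one.

Draw $v$ uniformly from $\cV$, and present the points in lexicographic order with labels from $h_v$. Then $L^\star=0$. Call $(i,j)$ \emph{blind} if no $(i,j')$ with $j'\ge j$ is previewed, and let $Z$ be the number of blind points. At a blind point, everything the learner has seen is determined by the coordinates of $v$ other than $(i,j)$. Given those coordinates, $v_{i,j}$ is uniform on at least two values. The learner therefore errs with conditional probability at least $1/2$. Given the preview positions, its number of mistakes stochastically dominates $\mathrm{Bin}(Z,1/2)$, and so is at least $Z/2$ with probability at least $1/2$.

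Let $u=\min\{n,\lfloor1/(2p)\rfloor\}$. Each of the last $u$ points of a row is blind with probability at least $1-pu\ge1/2$. Among these $ku$ points, at least $ku/4$ are thus blind with probability at least $1/3$. Since $ku\ge\frac14\min\{T,D/p\}$, the regret is $\Omega(\min\{T,D/p\})$ with probability at least $1/6$, and also in expectation.

When $N=D$, we may instead use the binary construction of \cite{LS26}. Take a product of $k$ threshold classes, and in each present a uniformly random binary-search path of length $n$. The $j$th label of a path is a fresh fair bit, and the $j$th instance depends only on the earlier bits of that path. The argument about blind points applies unchanged.

\paragraph{The term $\lambda/p$.}
Use one threshold path of length $T$, and let $u=\min\{\lceil T/4\rceil,\lfloor\lambda/(6p)\rfloor\}$. For $\lambda\ge3$, we have $u\ge c\min\{T,\lambda/p\}$. The last $u$ points are all blind with probability
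\[
\prod_{i=0}^{u-1}\Big(1-\frac m{T-i}\Big)\ge(1-4p/3)^u\ge e^{-3pu}\ge e^{-\lambda/2}\ge2\delta.
\]
Hence the regret is at least $u/2$ with probability at least $\delta$.

\paragraph{The term $\sqrt{NL}$.}
We may assume $N\le L$, since otherwise $\sqrt{NL}\le D/p$. Take all sign patterns on $N$ points. Present each point $n=\lfloor L/N\rfloor$ times with independent uniform signs as labels, so that $L^\star\le L$. Let $n'$ be the number of these rounds in $\Real$. Let $S+n'/2$ be the number of mistakes the learner makes on them. Given the preview and its labels, this number has distribution $\mathrm{Bin}(n',1/2)$.

Let $\Sigma_i$ be the sum of the real labels at point $i$. The regret is at least $S+G$, where $G=\frac12\sum_ih^\star(i)\Sigma_i$. The hypothesis $h^\star$ predicts the majority of all $n$ labels at each point, and is independent of the preview positions. By Khintchine's inequality, $\E G\ge\frac{1-p}2N\sqrt{n/2}$. Also $\E S=0$, $\E S^2\le Nn/4$ and $\E G^2\le N^2n/4$. The expected regret is thus $\Omega(\sqrt{NL})$. By the Paley--Zygmund inequality, $S+G\ge\frac12\E G$ with probability at least $1/128$.

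\paragraph{The term $\sqrt{\lambda L}$.}
We may assume $\lambda\le L$, since otherwise $\sqrt{\lambda L}\le\lambda/p$. Use the preceding construction with a single point and $n=L$, and let $\Sigma'$ be the sum of its previewed labels. We have $n'\ge L/4$ with probability at least $1/3$. Given the preview positions, $|\Sigma'|\le2\sqrt L$ with probability at least $3/4$. On these events $G\ge-|\Sigma'|/2\ge-\sqrt L$.

Given such a preview, the standard binomial estimate gives $\PP\{S\ge x\}\ge c\,e^{-Cx^2/n'}$ for $0\le x\le n'/8$. So there is a universal $c'>0$ such that $S\ge c'\sqrt{\lambda L}$ with conditional probability at least $4e^{-\lambda}$, once $\lambda$ exceeds a universal constant. With probability at least $\delta$, the regret is then at least $c'\sqrt{\lambda L}-\sqrt L$. Choosing $\delta_0$ small enough completes the proof of Theorem~\ref{thm:lower}.\qed

\begin{remark}[Preview labels are needed]\label{rem:labels}
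Let $T=2^k-1$. Present all nodes of a complete binary-search tree for thresholds, level by level, and label them by the threshold at a uniformly random leaf. In each of the $k$ levels, the node on the search path has a fair label that is independent of all earlier labels. This node is in $\Real$ with probability $1-p$. A learner that ignores the preview labels therefore makes at least $(1-p)k/2$ expected mistakes. For constant $p$ this is $\Omega(\log T)$, whereas \eqref{eq:expected} is $O(1)$.
\end{remark}

\end{document}
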